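# Robust Interval Prediction for Arbitrary Bounded Data Sequences in Polynomial Time with a Fixed Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval predictor model (IPM) can be made robust by discarding the $n$ out of $N$ samples whose removal narrows it most. This choice is combinatorial, and its reliability guarantees need assumptions on how the data are sampled. We bypass both obstacles for polynomial IPMs of degree $d$ in $p$ inputs. We construct a randomized sequential predictor and compare it with the optimally discarded IPM, refitted in hindsight on every block of $N$ samples. On every bounded data sequence with sufficiently many blocks, its mean width exceeds this benchmark by at most $\zeta$ and its mean miss rate is at most $n/N+\delta$. Blocks of length $(d/\delta)^{O(p)}\ln(B/\zeta)$ suffice, where $B$ bounds the outputs and the Lipschitz constants of the models. For fixed $p$, the cost is thus polynomial in the number of basis functions, whatever the fraction of outliers. The main tool is a recursively rescaled Christoffel–Darboux kernel, which provides one denominator for approximating all bounded rational functions of a given degree along the data. An a posteriori reliability guarantee for dependent and closed-loop data follows.

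*Keywords:* Interval predictor model, sample discarding, system identification, sequential prediction, Christoffel–Darboux kernel.

## 1. INTRODUCTION

A prediction interval is useful when it is narrow and seldom wrong. The interval predictor model (IPM) pursues both aims by minimizing the width subject to covering the data. Since one outlier can ruin such a fit, a prescribed number of samples is allowed to stay outside (Campi et al. (2009)).

The reliability of the resulting model has been bounded a priori by Campi and Garatti (2011). Wang et al. (2020), the starting point of this paper, bound it a posteriori through the number of support samples. Calafiore (2026) gives recent exact laws for structured removal. These results concern independent samples, whereas the regressors of a dynamical system contain its own past outputs. They also leave open how to find the best samples to discard. Wang et al. (2020) point out this difficulty and use a greedy heuristic. Exact methods take time exponential in the number of parameters (Matoušek (1995); Bai et al. (2002)).

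Efficient methods exist under further assumptions. Kane et al. (2017) and Arora et al. (2024) recover a polynomial in the uniform norm when the inputs are uniform or Chebyshev distributed and outliers occur at random with probability below $1/2$. Klivans et al. (2018) allow adversarial outliers, but need certifiably hypercontractive inputs. For arbitrary sequences, adaptive conformal inference controls the miss rate but not the width (Gibbs and Candès (2021)), and Srinivas (2025) studies the width for intervals without inputs.

In this paper we show that a causal predictor can match optimal discarding, up to small tolerances, on every bounded data sequence. The comparison class consists of ball-type and ellipsoidal IPMs with polynomial basis functions, and the discarding budget applies to each block of data. The cost is polynomial in the degree and in the logarithm of the dynamic range, and singly exponential in the number of inputs. No independence, stationarity or excitation is assumed, and outliers may form the majority. The predictor is randomized and need not belong to the comparison class. The exponents are large, so the result establishes tractability and is not a practical tuning rule.

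## 2. ROBUST INTERVAL PREDICTOR MODEL

### 2.1 Problem setup

The length of an interval $I$ is $|I|$, and the empty set counts as an interval of length zero. We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$, entrywise for vectors. A polynomial is identified with its coefficient vector. The letter $C$ denotes sufficiently large absolute constants, and $p,d\ge1$.

**Assumption 1.** The data satisfy $x_t\in[0,1]^p$ and $|y_t|\le B$ for a known $B\ge2$.

**Definition 2.** The class $\mathcal F_{d,B}$ consists of the IPMs

$$F(x)=[c(x)-\omega(x),\,c(x)+\omega(x)],\qquad \omega=\gamma+\sqrt{\sigma}. \tag{1}$$

Here $\gamma\ge0$, $c$ is a polynomial of degree at most $d$, and $\sigma\ge0$ is a polynomial of degree at most $2d$. The functions $c$ and $\omega$ are $B$-Lipschitz on $[0,1]^p$ for the maximum norm.

Let $\phi(x)$ list the $m=\binom{d+p}{p}$ monomials of degree at most $d$. The choices $\sigma=r^2\|\phi\|^2$ and $\sigma=\phi^{\mathrm T}\Sigma\phi$ give models (6) and (7) of Wang et al. (2020). The bound $B$ will enter only through its logarithm.

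### 2.2 Optimal discarding and sequential prediction

For a block of $N$ samples and $0\le n\le N$, optimal discarding has the value

$$W^*=\inf\Big\{\frac1N\sum_t|F(x_t)|\ :\ F\in\mathcal F_{d,B},\ \ y_t\notin F(x_t)\text{ for at most }n\text{ indices }t\Big\}. \tag{2}$$

Computing it is NP-hard already for $p=1$. Take distinct inputs, $y_t=x_t^{d+2}-sx_t^{d+1}$, $n=N-d-2$, and a sufficiently large $B$ of polynomial bit length. Then $W^*=0$ exactly when $d+2$ of the inputs sum to $s$. This encoding is known from Reed–Solomon decoding (Guruswami and Vardy (2005)).

A *sequential predictor* computes, from $x_t$ and the earlier samples, a finitely supported distribution $\pi_t$ on intervals. It announces an interval $I_t$ drawn from $\pi_t$ and then sees $y_t$. Its mean width and its miss probability at time $t$ are

$$w_t=\sum_I\pi_t(I)\,|I|,\qquad \varepsilon_t=\sum_I\pi_t(I)\,\mathbf 1\{y_t\notin I\}.$$

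Both are observable, deterministic functions of the data.

We call a procedure *efficient* if, on rational data and parameters, its number of bit operations is polynomial in the horizon and in their bit length. The degree of this polynomial must be an absolute constant.

## 3. WIDTH AND RELIABILITY GUARANTEE

### 3.1 Existing sequential guarantees

Exponential weighting over a grid of parameters competes with $\mathcal F_{d,B}$ on arbitrary sequences (Cesa-Bianchi and Lugosi (2006)), but the size of the grid is exponential in $m$. Gridding the inputs and outputs instead has a cost polynomial in the dynamic range, hence exponential in its number of bits. Even an offline solver does not in general yield an efficient sequential method (Hazan and Koren (2016)). The following results avoid both exponentials.

### 3.2 Main results

**Theorem 3.** Let $\delta\in(0,1/2]$, $\zeta\in(0,1]$, $0\le n\le N$, and

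$$N\ge(d/\delta)^{Cp}\ln(B/\zeta),\qquad J\ge C\delta^{-2}\ln\frac{B}{\delta\zeta},\qquad T=JN .$$

There is an efficient sequential predictor such that, for every sequence of length $T$ satisfying Assumption 1,

$$\frac1T\sum_{t=1}^Tw_t\le\frac1J\sum_{k=1}^JW_k^*+\zeta,\qquad \frac1T\sum_{t=1}^T\varepsilon_t\le\frac nN+\delta . \tag{3}$$

Here $W^*_k$ is the value (2) on the $k$-th block of $N$ consecutive samples.

The benchmark thus sees each block in advance and may use a different model on each. Theorem 3 rests on a version in which a miss has unit price.

**Theorem 4.** Let $\delta\in(0,1/2]$ and $N\ge(d/\delta)^{Cp}\ln B$. There is an efficient sequential predictor such that, for every sequence satisfying Assumption 1 and every $F\in\mathcal F_{d,B}$,

$$\sum_{t=1}^N(w_t+\varepsilon_t)\le\sum_{t=1}^N\big(|F(x_t)|+\mathbf 1\{y_t\notin F(x_t)\}\big)+\delta N . \tag{4}$$

Theorem 4 is proved in Section 4.

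*Proof of Theorem 3.* We adjust the price of a miss by feedback, in the spirit of Gibbs and Candès (2021). Let $\alpha=1/\lceil8/\delta\rceil$ and $\mu_1=\zeta/4$. On block $k$, run Theorem 4 afresh on the outputs $y_t/\mu_k$, with accuracy $\alpha$ and bound $4B/\zeta$, and multiply its intervals by $\mu_k$.

Let $\bar w_k$ and $\bar\varepsilon_k$ be the block averages of $w_t$ and $\varepsilon_t$. Round $\bar\varepsilon_k$ up to a multiple $\hat\varepsilon_k$ of $\alpha$, and set

$$s_k=\hat\varepsilon_k-\frac nN-3\alpha\in[-2,1],\qquad \mu_{k+1}=\max\{\mu_1,\ \mu_k(1+\alpha s_k)\}.$$

Inequality (4) gives $\bar w_k+\mu_k\bar\varepsilon_k\le W_k^*+\mu_k(n/N+\alpha)$. The constant interval $[-B,B]$ is feasible in (2), so

$$\bar w_k+\mu_ks_k+\alpha\mu_k\le W_k^*\le2B. \tag{5}$$

For the width, we claim that $\mu_{k+1}-\mu_k\le\alpha(\mu_ks_k+\zeta)$. This is clear if the floor $\mu_1$ is inactive. Otherwise $\mu_k\le2\mu_1$, so the right side is nonnegative, while the left side is nonpositive. Summing and using $\mu_{J+1}\ge\mu_1$ gives $\sum_k\mu_ks_k\ge-J\zeta$. With (5), this proves the first part of (3).

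For the misses, (5) shows that $s_k>0$ forces $\mu_k\le2B/\alpha$. Hence $\mu_k\le4B/\alpha$ throughout, and

$$\alpha\sum_ks_k-4\alpha^2J\le\sum_k\ln(1+\alpha s_k)\le\ln\frac{\mu_{J+1}}{\mu_1}\le\ln\frac{16B}{\alpha\zeta}\le\alpha^2J .$$

The average of $s_k$ is therefore at most $5\alpha$, and that of $\bar\varepsilon_k$ is at most $n/N+8\alpha$. Efficiency is preserved because the bit length of $\mu_k$ grows only linearly in $k$. ∎

Now let the data be a stochastic process, possibly influenced by earlier intervals. Let $\mathcal G_t$ be generated by $x_t$ and everything observed before time $t$. The *conditional reliability* is $R_t=\mathbb P\{y_t\in I_t\mid\mathcal G_t\}$.

**Corollary 5.** In the setting of Theorem 3, suppose that $I_t$ and $y_t$ are conditionally independent given $\mathcal G_t$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,

$$\frac1T\sum_tR_t\ \ge\ 1-\frac1T\sum_t\varepsilon_t-\sqrt{\frac{\ln(1/\beta)}{2T}}\ \ge\ 1-\frac nN-\delta-\sqrt{\frac{\ln(1/\beta)}{2T}} .$$

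*Proof.* We have $1-R_t=\mathbb E[\varepsilon_t\mid\mathcal G_t]$ and $\varepsilon_t\in[0,1]$. Apply the Azuma–Hoeffding inequality and (3). ∎

The middle expression is an a posteriori bound, since it is computed from the run.

**Remark 6.** Randomization is necessary. Against a deterministic predictor, choose $y_t\in\{-B,B\}$ outside $I_t$ whenever possible. For $n=N/2$ every $W_k^*$ is zero, yet each covered sample costs a width of at least $2B$.

## 4. CONSTRUCTION OF THE PREDICTOR

Whether a candidate interval is close to $F(x)$ can be expressed by a bounded rational function of $x$ and the candidate's center. Its denominator depends on the unknown $F$, which makes learning it nonconvex. We show that one denominator, computed from the data, serves all $F$ at once.

The counting of polynomial multiples and of restrictions to a graph is borrowed from algebraic decoding (Welch and Berlekamp (1986); Sudan (1997)). The rescaling step is a damped form of the iteration of Tyler (1987), whose fixed point is the position of Forster (2002). Determinant arguments for rescaling appear in Dunagan and Vempala (2008), and Marx et al. (2021) use the Christoffel–Darboux kernel to locate graphs.

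### 4.1 A common denominator

Fix an integer $\ell\ge2$, a range $Y\ge1$ and a radius $\rho\in(0,1/2]$. Put $\Omega=[0,1]^p\times[-Y,Y]$ and $D=pd\ell$. Let $\mathcal H$ be the space of polynomials in $z=(x,y)$ of total degree at most $D$ in $x$ and of degree less than $\ell$ in $y$. Its dimension is

$$K=\ell\binom{D+p}{p}\le\ell(6d\ell)^p .$$

Let $\psi(z)\in\mathbb R^K$ list its monomials.

The *stencil* $G(z)$ of $z\in\Omega$ consists of the $K$ points

$$z+\frac\rho D(\pm i_1,\dots,\pm i_{p+1}),\qquad i_k\in\mathbb Z_{\ge0},\quad i_1+\dots+i_p\le D,\quad i_{p+1}<\ell .$$

Each sign is fixed and points toward the center of $\Omega$, with $+$ in case of a tie. The stencil lies in $\Omega$, within distance $\rho$ of $z$ in the maximum norm.

**Lemma 7.** Let $\kappa=K^2(4YD/\rho)^{4D}$. For all $z\in\Omega$ and $h\in\mathcal H$,

$$\|\psi(z)\|^2\le\kappa/K,\qquad \|h\|^2\le\kappa\max_{G(z)}h^2 .$$

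*Proof.* The first bound follows from $\|\psi(z)\|^2\le KY^{2\ell}$.

For the second, expand $h$ by Newton's forward difference formula on the stencil. There are $K$ terms, each of some order $k\le2D$. A difference of order $k$ is at most $2^k\max_{G(z)}|h|$ in absolute value. It multiplies a product of $k$ linear factors, divided by factorials, and the coefficients of each factor have $\ell_1$-norm at most $2YD/\rho$. This norm is submultiplicative, so $\|h\|\le K(4YD/\rho)^{2D}\max_{G(z)}|h|$. ∎

A *moment matrix* is a positive definite matrix $A=\sum_i a_i\psi(z_i)\psi(z_i)^{\mathrm T}$ with $a_i>0$ and $z_i\in\Omega$. For $z\in\mathbb R^{p+1}$ define

$$\Lambda(z)=\psi(z)^{\mathrm T}A^{-1}\psi(z)=\max_{h\ne0}\frac{h(z)^2}{h^{\mathrm T}Ah},\qquad u(z)=\frac{A^{-1/2}\psi(z)}{\sqrt{\Lambda(z)}} .$$

The function $\Lambda$ is the diagonal of the Christoffel–Darboux kernel. The vector $u(z)$ has unit length and satisfies

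$$u(z)^{\mathrm T}A^{1/2}h=h(z)/\sqrt{\Lambda(z)}. \tag{6}$$

For a subspace $\mathcal L\subseteq\mathcal H$, let $\Pi$ be the orthogonal projector onto $A^{1/2}\mathcal L$. The *defect* of $z$ is

$$\Delta_{\mathcal L}(z)=1-\|\Pi u(z)\|^2 .$$

**Lemma 8.** Let $P,Q$ be polynomials with $Q>0$ and $|P|\le Q$ on $\Omega$. Let $\mathcal H'$ be a space of polynomials such that $P\mathcal H'$ and $\mathcal L=Q\mathcal H'$ lie in $\mathcal H$. For every moment matrix there is a matrix $X$ of operator norm at most $1$ with

$$u(z)^{\mathrm T}Xu(z)=\frac{P(z)}{Q(z)}\big(1-\Delta_{\mathcal L}(z)\big),\qquad z\in\Omega .$$

*Proof.* Let $X$ map $A^{1/2}(Qh)$ to $A^{1/2}(Ph)$ for $h\in\mathcal H'$, and let it vanish on the orthogonal complement of $A^{1/2}\mathcal L$. It is a contraction because

$$\sum_ia_i(Ph)(z_i)^2\le\sum_ia_i(Qh)(z_i)^2.$$

Given $z$, write $\Pi u(z)=A^{1/2}(Qh)$. By (6),

$$u^{\mathrm T}Xu=\frac{P(z)h(z)}{\sqrt{\Lambda(z)}},\qquad \|\Pi u\|^2=u^{\mathrm T}\Pi u=\frac{Q(z)h(z)}{\sqrt{\Lambda(z)}} .$$

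The claim follows. ∎

### 4.2 Recursive rescaling

We next keep the defect small along the data without knowing $\mathcal L$. Call $z\in\Omega$ *admissible* for $A$ if

$$\Lambda(z)\ge\frac1{\kappa^3\lambda_{\min}(A)}.$$

Lemma 7, applied to a unit eigenvector for $\lambda_{\min}(A)$, gives

$$\max_{G(z)}\Lambda\ge\frac1{\kappa\lambda_{\min}(A)} . \tag{7}$$

Every stencil thus contains an admissible point.

Start from $A_0=\sum_{z\in G(0)}\psi(z)\psi(z)^{\mathrm T}$. Its eigenvalues lie in $[1/\kappa,\kappa]$ by Lemma 7. In stage $k$, take any list $Z_k$ of at most $b$ points admissible for $A_{k-1}$, and put

$$A_k=A_{k-1}+\frac1b\sum_{z\in Z_k}a(z)\psi(z)\psi(z)^{\mathrm T}. \tag{8}$$

Here $a(z)$ is the integer power of two with $1/2<a(z)\Lambda(z)\le1$. During stage $k$, the quantities $\Lambda$, $u$ and $\Delta_{\mathcal L}$ refer to $A_{k-1}$.

**Lemma 9.** After $H\ge7K\ln\kappa$ stages, every subspace $\mathcal L$ of codimension $r$ satisfies

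$$\sum_{k=1}^H\sum_{z\in Z_k}\Delta_{\mathcal L}(z)\le12\,\frac rK\,bH .$$

*Proof.* We may assume $r\ge1$. Let the columns of $E$ be an orthonormal basis of $\mathcal L^\perp$, and put

$$\Phi(A)=-\ln\det(E^{\mathrm T}A^{-1}E).$$

Then $r\ln\lambda_{\min}(A)\le\Phi(A)\le r\ln\lambda_{\max}(A)$.

Write $A_k=A_{k-1}^{1/2}(I+V)A_{k-1}^{1/2}$, where

$$V=\frac1b\sum_{z\in Z_k}a(z)\Lambda(z)\,u(z)u(z)^{\mathrm T}.$$

Since $V\succeq0$ and $\operatorname{Tr}V\le1$, we have $(I+V)^{-1}\preceq I-V/2$. Let the columns of $\tilde E$ be an orthonormal basis of $A_{k-1}^{-1/2}\mathcal L^\perp=(A_{k-1}^{1/2}\mathcal L)^\perp$. Then $\Delta_{\mathcal L}(z)=\|\tilde E^{\mathrm T}u(z)\|^2$, and

$$\Phi(A_k)-\Phi(A_{k-1})=-\ln\det\big(\tilde E^{\mathrm T}(I+V)^{-1}\tilde E\big)\ge\frac12\operatorname{Tr}(\tilde E^{\mathrm T}V\tilde E)\ge\frac1{4b}\sum_{z\in Z_k}\Delta_{\mathcal L}(z). \tag{9}$$

It remains to bound the growth of $\Phi$. As $\det(I+V)\le e$, for $k\le H$ we have

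$$\lambda_{\min}(A_k)\le(\det A_k)^{1/K}\le\kappa e^{H/K}.$$

By admissibility, each stage adds a matrix of norm at most $\kappa^4\lambda_{\min}(A_{k-1})\le\kappa^5e^{H/K}$. Using $H\le Ke^{H/K}$ and $2K\le\kappa$, we obtain

$$\lambda_{\max}(A_H)\le2H\kappa^5e^{H/K}\le\kappa^6e^{2H/K}. \tag{10}$$

Hence $\Phi(A_H)-\Phi(A_0)\le r(7\ln\kappa+2H/K)\le3rH/K$. Summing (9) finishes the proof. ∎

### 4.3 Sequential regression against rational functions

Consider the following game, with integers $S,\nu\ge1$ and $M\ge2$. In round $t$ the learner receives at most $S$ queries $(z,j)$, where $z\in\Omega$ and $j$ belongs to a fixed set of at most $S$ labels. It returns a vector $q_t$ with one real entry per query. A concave gain $\Gamma_t$, which is $1$-Lipschitz for the $\ell_1$-norm, is then chosen. The learner receives a supergradient of $\Gamma_t$ at $q_t$ as part of its data.

**Theorem 10.** Let $N\ge(d\nu SM)^{Cp}\ln(Y/\rho)$. There is an efficient learner with the following property in every run of the game.

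Let $P_j,Q$ be any polynomials of degree at most $d\nu$ in $x$ and at most $\nu$ in $y$, with $Q>0$ and $|P_j|\le Q$ on $\Omega$. Let $v_t$ be any vectors whose entry for each query $(z,j)$ is within $1/(SM)$ of $P_j/Q$ at all points of $G(z)$. Then

$$\sum_{t=1}^N\Gamma_t(q_t)\ge\sum_{t=1}^N\Gamma_t(v_t)-\frac{51N}M .$$

*Proof.* Take $\ell=\nu SM$. Divide time into $H=\lceil N/L\rceil$ stages of $L=S^3KM^2$ rounds, the last possibly shorter. The bound on $N$ ensures that $H\ge7K\ln\kappa$ and $HL\le2N$.

*The learner.* During a stage, keep $A$ fixed and start with matrices $W_j=0$. For a query $(z,j)$, let $z'$ maximize $\Lambda$ on $G(z)$, and answer $u(z')^{\mathrm T}W_ju(z')$. After the round, add $\eta s\,u(z')u(z')^{\mathrm T}$ to $W_j$ for each query, where $s\in[-1,1]$ is its supergradient entry and $\eta=1/(S^2M)$. At the end of the stage, apply (8) to all its points $z'$, with $b=SL$.

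*Approximation.* Let $\mathcal H'$ consist of the polynomials of degree at most $D-d\nu$ in $x$ and less than $\ell-\nu$ in $y$. Put $\mathcal L=Q\mathcal H'$. Then

$$\frac{\dim\mathcal L}K=\Big(1-\frac\nu\ell\Big)\prod_{i=1}^p\Big(1-\frac{d\nu}{D+i}\Big)\ge1-\frac{2\nu}\ell=1-\frac2{SM}.$$

By Lemma 9, the defects of all points $z'$ sum to at most $24LH/M\le48N/M$.

In each stage, Lemma 8 supplies a contraction $X_j$ for every $P_j/Q$. Let $q_t^*$ be the answers obtained with $X_j$ in place of $W_j$. An entry of $q_t^*-v_t$ is at most $1/(SM)+\Delta_{\mathcal L}(z')$ in absolute value. Therefore

$$\sum_t\Gamma_t(q_t^*)\ge\sum_t\Gamma_t(v_t)-49N/M .$$

*Optimization.* Within a stage, the update is online gradient ascent on $W=(W_j)$ (Zinkevich (2003)). In the Frobenius norm, its supergradients have size at most $S$, and $X=(X_j)$ satisfies $\|X\|^2\le SK$. By concavity, one round changes $\|W-X\|^2$ by at most

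$$\eta^2S^2-2\eta\big(\Gamma_t(q_t^*)-\Gamma_t(q_t)\big).$$

Summing over the stage gives

$$\sum_t\big(\Gamma_t(q_t^*)-\Gamma_t(q_t)\big)\le\frac{SK}{2\eta}+\frac{\eta S^2L}2=\frac LM .$$

All stages together contribute at most $2N/M$, which proves the inequality.

*Efficiency.* The matrices $W_j$ need not be formed. Each answer is a sum of at most $SN$ multiples of the rational kernel

$$\big(u(z)^{\mathrm T}u(z')\big)^2=\frac{(\psi(z)^{\mathrm T}A^{-1}\psi(z'))^2}{\Lambda(z)\Lambda(z')}.$$

By (10) and $A_k\succeq I/\kappa$, the weights $a(z)$ have exponents of size $O(N+\ln\kappa)$. Hence $A$ is a sum of polynomially many rational matrices of polynomial bit length. Since $K$, $D$, $S$ and $\ln\kappa$ are at most $N$, exact linear algebra takes polynomial time. ∎

### 4.4 A short list of candidate centers

We cannot afford to query every possible center in $[-B,B]$. A second copy of recursion (8) narrows the search.

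**Lemma 11.** Let $M\ge4$ be an integer and $N\ge(dM)^{Cp}\ln B$. Under Assumption 1, one can efficiently compute, before seeing $y_t$, a set

$$U_t\subseteq M^{-1}\mathbb Z\cap[-B-1,B+1]$$

of at most $19M^2$ points with the following property. Let $c$ be the center of any member of $\mathcal F_{d,B}$. Call round $t$ *lost* if $|y_t-c(x_t)|\le1/2$ but some point of $M^{-1}\mathbb Z$ within $1/M$ of $c(x_t)$ is absent from $U_t$. Then at most $48N/M$ rounds are lost.

*Proof.* Take $\ell=M$, $Y=B+1$, $\rho=1/(4B)$ and $b=1$, so that every round is a stage. The bound on $N$ ensures that $N\ge7K\ln\kappa$.

*The list.* Let $(x',y^0)$ maximize $\Lambda$ on $G(x_t,0)$. Put

$$\Theta_t=\{y\in\mathbb R:\ \|\partial_yu(x',y)\|\ge1/2\}.$$

Let $U_t$ consist of the points of $M^{-1}\mathbb Z\cap[-Y,Y]$ within distance $1$ of $\Theta_t$.

Write $f(y)=A^{-1/2}\psi(x',y)$. For a standard Gaussian vector $\xi$, the polynomial $\xi^{\mathrm T}f$ has fewer than $M$ sign changes. It has opposite signs at $y$ and $\tilde y$ with probability $\angle(f(y),f(\tilde y))/\pi$. Thus the angles along any increasing sequence of points sum to at most $\pi M$. The curve $y\mapsto u(x',y)$ therefore has length at most $\pi M$, and $\Theta_t$ has measure at most $2\pi M$.

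Moreover, $\Theta_t$ is given by the polynomial inequality

$$4\big(\|f\|^2\|f'\|^2-(f^{\mathrm T}f')^2\big)\ge\|f\|^4,$$

of degree below $4M$. Hence it has at most $4M$ components, and $U_t$ has at most $2\pi M^2+4M(2M+1)\le19M^2$ points. The inequality involves $A$ only through $A^{-1}$, so its coefficients are rational for rational data. Real root isolation gives $U_t$ in polynomial time, with bit lengths bounded as in Theorem 10.

*The update.* After seeing $y_t$, let $y'$ maximize $\Lambda(x',\cdot)$ among the last coordinates of the points of $G(x_t,y_t)$. Apply (8) to $(x',y')$.

This point is admissible. For any $h\in\mathcal H$, the polynomial $\tilde h(x,y)=h(x',y)$ lies in $\mathcal H$ and does not depend on $x$. Lemma 7 gives

$$h(x',y^0)^2\le\kappa\|\tilde h\|^2\le\kappa^2\max_{G(x_t,y_t)}\tilde h^2\le\kappa^2\Lambda(x',y')\,h^{\mathrm T}Ah .$$

So $\Lambda(x',y^0)\le\kappa^2\Lambda(x',y')$, and (7) applies to $(x',y^0)$.

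*Lost rounds.* Let $\mathcal L=\{h\in\mathcal H:h(x,c(x))\equiv0\}$. The polynomial $h(x,c(x))$ has degree at most $D+dM=D(1+1/p)$. The codimension of $\mathcal L$ therefore satisfies

$$r\le(1+1/p)^p\binom{D+p}p\le3K/M .$$

By Lemma 9, the defects of the points $(x',y')$ sum to at most $36N/M$.

In a lost round, the segment from $y'$ to $c(x')$ has length at most $1$ and lies within $3/4$ of $c(x_t)$. It cannot meet $\Theta_t$, since otherwise all grid points within $1/M$ of $c(x_t)$ would belong to $U_t$. Hence

$$\|u(x',y')-u(x',c(x'))\|\le1/2.$$

By (6), $\Pi u(x',c(x'))=0$. So $\Delta_{\mathcal L}(x',y')\ge3/4$, and the number of lost rounds is at most $48N/M$. ∎

### 4.5 Proof of Theorem 4

Put

$$M=\lceil360/\delta\rceil,\qquad S=40M^3,\qquad k=(15M^2S)^4 .$$

Run Lemma 11 alongside the learner of Theorem 10, the latter with $\nu=4k$, $Y=B+1$ and $\rho=1/(9BM^2S)$. Both conditions on $N$ follow from $N\ge(d/\delta)^{Cp}\ln B$.

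*The predictor.* In round $t$, submit the queries $((x_t,a),j)$ for $a\in U_t$ and $j=0,\dots,M$. There are at most $S$ of them. Each stands for the interval

$$I_{a,j}=\Big[a-\frac{j+2}M,\ a+\frac{j+2}M\Big].$$

Given the answers $q=q_t$, assign to these intervals the probabilities

$$\pi(q)=q_+/\max\{1,\|q_+\|_1\}.$$

Put the remaining probability on the empty set.

Let $g_t(I)=\mathbf 1\{y_t\in I\}-|I|$, and let $g_t$ also denote the vector with entries $g_t(I_{a,j})\in[-3,1]$. Use the gain

$$\Gamma_t(q)=\frac16\Big(g_t^{\mathrm T}q-3\|q_-\|_1-3(\|q_+\|_1-1)_+\Big).$$

The sum $\|q_-\|_1+(\|q_+\|_1-1)_+$ equals $\|q-\pi(q)\|_1$. It is also the $\ell_1$-distance from $q$ to the convex set $\{v\ge0:\|v\|_1\le1\}$. Thus $\Gamma_t$ is concave and $1$-Lipschitz, and

$$1-\varepsilon_t-w_t=g_t^{\mathrm T}\pi(q_t)\ge6\Gamma_t(q_t). \tag{11}$$

A supergradient with entries in $(6M)^{-1}\mathbb Z$ is read off from the formula, so the predictor is efficient.

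*The comparator.* Fix $F$ as in (1), and let $\tau(s)=(1-M|s|)_+$. Define

$$\chi_j(x,a)=\tau(c(x)-a)\,\tau(\omega(x)-j/M).$$

Let $v_t$ have the entries $\chi_j(x_t,a)$. The translates of $\tau$ by $M^{-1}\mathbb Z$ sum to one, so $v_t\ge0$ and $\|v_t\|_1\le1$.

If $\chi_j(x_t,a)>0$, then $I_{a,j}$ contains $F(x_t)$ and is longer by at most $6/M$. Hence

$$6\Gamma_t(v_t)=g_t^{\mathrm T}v_t\ge\|v_t\|_1\,g_t(F(x_t))-6/M .$$

If $g_t(F(x_t))\le0$, the first term is at least $g_t(F(x_t))$. If $g_t(F(x_t))>0$, then $|y_t-c(x_t)|\le\omega(x_t)<1/2$, and $\|v_t\|_1=1$ unless the round is lost. A lost round costs at most $1$, so Lemma 11 yields

$$6\sum_t\Gamma_t(v_t)\ge\sum_tg_t(F(x_t))-54N/M . \tag{12}$$

*Rational approximation.* We check that Theorem 10 applies to $v_t$. Each factor of $\chi_j$ has the form $\tau(\sqrt s-s_0)$ with $s_0\le1$, where $s=(c(x)-a)^2$ or $s=\sigma(x)$.

As a function of $\theta=s/(1+s)$, this factor vanishes for $\theta\ge4/5$, and we extend it by zero at $\theta=1$. Since $ds/d\theta\le25$ on $[0,4/5]$, its increments are at most $5M|\theta-\theta'|^{1/2}$. By Jensen's inequality, its Bernstein polynomial of degree $k$ approximates it within

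$$5Mk^{-1/4}=\frac1{3SM}.$$

That approximation takes values in $[0,1]$. It is a polynomial of degree at most $k$ in $s$, divided by $(1+s)^k$.

Multiplying the two approximations gives $P_j/Q\in[0,1]$ on $\Omega$, with

$$Q=\big(1+(c(x)-a)^2\big)^k\big(1+\sigma(x)\big)^k,\qquad \Big|\frac{P_j}Q-\chi_j\Big|\le\frac2{3SM}.$$

The degrees are at most $d\nu$ in $x$ and at most $\nu$ in $a$. By the Lipschitz bounds, moving a query to a point of its stencil changes $\chi_j$ by at most $M(2B+1)\rho\le1/(3SM)$. The hypothesis of Theorem 10 therefore holds.

Combining that theorem with (11) and (12) gives

$$\sum_t(1-\varepsilon_t-w_t)\ge\sum_tg_t(F(x_t))-\frac{(6\cdot51+54)N}M\ge\sum_tg_t(F(x_t))-\delta N .$$

This is (4). ∎

## 5. CASE STUDIES

Both cases below are analytical. No simulations are reported.

### 5.1 A nonlinear system in closed loop

Let $x_t$ collect $p$ past inputs and outputs, scaled to the unit cube, and suppose that Assumption 1 holds. On block $k$, let

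$$y_t=c_k(x_t)+e_t,$$

where $c_k$ is an unknown $B$-Lipschitz polynomial of degree at most $d$. Suppose $|e_t|\le\gamma$ except at $n$ times per block. The controller, the outlier times and the outlier values are arbitrary.

Then $W_k^*\le2\gamma$. For $N$ and $J$ as in Theorem 3, the predictor has mean width at most $2\gamma+\zeta$ and mean miss rate at most $n/N+\delta$, without knowing $\gamma$. This holds even if the loop confines $x_t$ to a curve on which the coefficients of $c_k$ cannot be identified.

### 5.2 Fault classification with a polynomial boundary

Theorem 10 also applies when the output is a label $s_t\in\{-1,1\}$, to be predicted from $x_t\in[0,1]^p$.

**Corollary 12.** Let $\delta\in(0,1/2]$, $\xi\in(0,1]$ and $N\ge(d\delta^{-1}\ln(4/\xi))^{Cp}$. There is an efficient randomized sequential classifier with the following property on every sequence. Let $f$ be any polynomial of degree at most $d$ with $|f|\le1$ on the cube and $|f(x_t)|\ge\xi$ for all $t$. Then the classifier's mistake probabilities sum to at most

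$$\#\{t\le N:\operatorname{sign}f(x_t)\ne s_t\}+\delta N .$$

*Proof.* Use the single query $(x_t,0)$, with $S=Y=1$, $M=\lceil26/\delta\rceil$ and $\Gamma_t(q)=-|q-s_t|$. Predict a random sign whose mean is $q_t$ clipped to $[-1,1]$. Its mistake probability is at most $|q_t-s_t|/2$.

Take $\rho=\xi/(4pd^2)$. Markov's polynomial inequality gives $|\partial_if|\le2d^2$ on the cube. Hence $f$ keeps its sign and satisfies $|f|\ge\xi/2$ on each stencil.

Following Newman (1964), let $k=\lceil\log_2(2/\xi)\rceil$ and put

$$\varphi(s)=\prod_{i=0}^k(s+2^{-i})^M,\qquad P=\varphi(f)^2-\varphi(-f)^2,\qquad Q=\varphi(f)^2+\varphi(-f)^2>0 .$$

For $s\in[\xi/2,1]$, every ratio $|2^{-i}-s|/(2^{-i}+s)$ is at most $1$, and one of them is at most $1/3$. Thus $P/Q$ is within $2\cdot9^{-M}\le1/M$ of $\operatorname{sign}f(x_t)$ on the stencil. Apply Theorem 10 with $\nu=2M(k+1)$ and $v_t=\operatorname{sign}f(x_t)$, and divide by two. ∎

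## 6. CONCLUSION

For polynomial IPMs with a fixed number of inputs, a causal randomized predictor attains the width and miss rate of blockwise optimal discarding, up to small tolerances, in polynomial time. This holds on every sufficiently long bounded sequence, although the benchmark is NP-hard to compute and sees the data in advance. The reason is that one recursively rescaled denominator approximately linearizes all bounded rational functions of a given degree along the data. Reducing the exponents to a practical size remains open.
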